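# Uniform central limit theorems for trigonometric maximum likelihood estimators of arbitrarily large degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum likelihood estimator over all trigonometric polynomial densities of degree at most $H$, based on $n$ i.i.d. observations on the circle. Suppose that the true density is $|\psi|^2$, with $\psi$ in a Sobolev space of order $t>1/2$; zeros are allowed. We prove that the estimator is within $o(n^{-1/2})$ of the empirical measure, uniformly over Sobolev balls of order $s>1/2$ and simultaneously for all $H\ge cn^{1/(2t+1)}$. The uniform central limit theorem therefore holds for every data-driven degree in this range, including degrees of order $n$ or larger. The statement is false for $0<t<1/2$. The proof rests on a deterministic inequality that bounds the distance to the empirical measure by an increment of the maximized log-likelihood.

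*Keywords and phrases:* density estimation, sieved maximum likelihood estimator, plug-in property, uniform central limit theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with law $\mathbb P$ and density $p_0$, and let $\mathbb P_n$ be their empirical measure. A density estimator $\tilde p_n$ satisfies the *uniform central limit theorem* (UCLT) over a class $\mathcal F$ if the process

$$f\mapsto \sqrt n\int f(\tilde p_n-p_0)\,d\lambda,\qquad f\in\mathcal F,$$

converges in law to the $\mathbb P$-Brownian bridge. Such an estimator can replace $\mathbb P_n$ without loss of efficiency, which is the point of the plug-in property of Bickel and Ritov [4]. For kernel and series estimators, UCLTs are given by Giné and Nickl [10] and Radulović and Wegkamp [16]. For the maximum likelihood estimator (MLE) over a Sobolev ball, see Nickl [13] and Gach and Pötscher [8].

The closest earlier result is that of Nickl [14]. There the likelihood is maximized over trigonometric polynomials of degree $H$ that are bounded below by some $\zeta>0$ and have Sobolev norm of order $t>1/2$ at most $D$. If $p_0$ satisfies both constraints strictly, the UCLT holds as soon as $H$ grows at least like $n^{1/(2t+1)}$. No upper bound on $H$ is needed, because the norm constraint keeps the estimator close to $p_0$ however large the sieve is. A variation constraint plays a similar role for the log-spline estimators of Hou, Zhao, Li and van der Laan [11].

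We ask what happens when the constraints are removed and the degree is the only tuning parameter. This is the estimator used for circular data by Fernández-Durán [7]; see [1] for a band-limited relative. Efficiency results for growing models typically expand the likelihood around $p_0$, and require a rate faster than $n^{-1/4}$ or a dimension of smaller order than $\sqrt n$. See Portnoy [15], Shen [17] and Andresen and Spokoiny [2]. For large $H$ such an expansion is not available: the unconstrained MLE is at least $(H+1)/n$ at every observation. Nor do its likelihood equations match the empirical moments, as they do for exponential family sieves (Barron and Sheu [3]).

We show that the UCLT nevertheless holds with no upper bound on the degree. It holds simultaneously for all $H\ge cn^{1/(2t+1)}$, provided $p_0=|\psi|^2$ with $\psi$ of Sobolev smoothness $t>1/2$. The density may vanish, even on whole arcs. The exponent $1/2$ cannot be lowered.

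The proof has two main ingredients. The first is a deterministic inequality. On test functions of degree $m$, the MLE of degree $H$ differs from $\mathbb P_n$ by at most the gain in maximized log-likelihood between degrees $H-m$ and $H+m$. These gains telescope, so they are small for most $H$, whatever the law of the data.

The second ingredient rules out exceptional degrees. The inequality can be localized to short arcs. On an arc, a change of degree is essentially a dilation of the sample, and a small dilation hardly changes its law. The errors caused by dilation telescope over the length of the arc, which we are free to choose.

## 2. Notations and Definitions

Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $\lambda$, norms $\|\cdot\|_p$, and distance $|x|$ to the origin. We write $\nu f=\int f\,d\nu$, $e_k(x)=e^{2\pi ikx}$ and $F\nu(k)=\nu e_{-k}$. Integrals with no measure indicated are with respect to $\lambda$.

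The Sobolev space $W_2^s$ has norm $\|f\|_{s,2}^2=\sum_k(1+k^2)^s|Ff(k)|^2$. For $s>1/2$ it is an algebra of continuous functions, and its real unit ball $\mathcal U_s$ is Donsker for every law (Giné [9]). We put $\|\nu\|_{\mathcal U_s}=\sup_{f\in\mathcal U_s}|\nu f|$, so that

$$\|\nu\|_{\mathcal U_s}^2\le\sum_k(1+k^2)^{-s}|F\nu(k)|^2.\tag{1}$$

The $\mathbb P$-Brownian bridge is denoted by $\mathbb G$, and convergence in law by $\rightsquigarrow$. Probabilities are outer probabilities where necessary.

Let $\mathcal T_H$ be the space of real trigonometric polynomials of degree at most $H$. Let $\mathcal C_H$ be the cone of its nonnegative elements, and $\mathcal P_H=\{p\in\mathcal C_H:\lambda p=1\}$. Define

$$L_n(H)=\max_{p\in\mathcal P_H}\mathbb P_n\log p=1+\max_{p\in\mathcal C_H}(\mathbb P_n\log p-\lambda p).$$

We write $\hat p_H$ for a maximizer and $\hat{\mathbb P}_H$ for the measure with this density. Maximizers need not be unique, and all statements hold for all of them.

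By the Fejér–Riesz theorem, every $p\in\mathcal C_H$ equals $|q|^2$ for some $q$ in the complex span $\mathcal E_H$ of $e_0,\dots,e_H$. In particular $p\le H+1$ for $p\in\mathcal P_H$. The Fejér kernel $\Phi_H=(H+1)^{-1}|\sum_{k=0}^He_k|^2\in\mathcal P_H$ equals $H+1$ at $0$, and is at least $4(H+1)/\pi^2$ for $|x|\le 1/(2H+2)$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $V_m=\sum_k\chi(k/m)e_k$. For a positive measure $\nu$, let $M_m(\nu)$ be the supremum of $m\nu(I)$ over arcs $I$ of length $1/m$. Poisson summation gives

$$|V_m(x)|\le Cm(1+m|x|)^{-2},\qquad\text{hence}\qquad \|V_m*\nu\|_\infty\le CM_m(\nu).\tag{2}$$

## 3. Main Results

### 3.1. Sieves of Arbitrary Dimension

**Condition 1.** *The $X_i$ are i.i.d. with density $p_0=|\psi|^2$, where $\psi:\mathbb T\to\mathbb C$ satisfies $\|\psi\|_{t,2}\le D$ for some $t>1/2$.*

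Every strictly positive density in $W_2^t$, $t>1/2$, satisfies the condition for some $D$, with $\psi=\sqrt{p_0}$. This includes the densities considered in [14]. The constant $D$ is not used by the estimator.

**Theorem 1.** *Assume Condition 1. Let $s>1/2$, $c>0$ and*

$$0<\gamma<\frac{\min(s,t,1)-1/2}{2t+1}.$$

*There is a constant $C$, depending only on $s,t,D,c,\gamma$, such that for all $n$*

$$\Pr\Big(\sup_{H\ge cn^{1/(2t+1)}}\sqrt n\,\|\hat{\mathbb P}_H-\mathbb P_n\|_{\mathcal U_s}>n^{-\gamma}\Big)\le Cn^{-2}.\tag{3}$$

The supremum in (3) thus tends to zero almost surely. Since $\mathcal U_s$ is Donsker, we obtain the following.

**Corollary 1.** *Assume Condition 1 and let $s>1/2$. Let $\hat H_n$ be any degrees, possibly depending on the data, with $\Pr(\hat H_n\ge cn^{1/(2t+1)})\to1$ for some $c>0$. Then*

$$\sqrt n\,(\hat{\mathbb P}_{\hat H_n}-\mathbb P)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal U_s).$$

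At the lower end of the range of degrees, the MLE also attains the minimax rate if $p_0$ is positive.

**Proposition 1.** *Assume Condition 1 and let $H\asymp n^{1/(2t+1)}$. Then $\|\hat p_H-p_0\|_2=O_{\mathbb P}(n^{\eta-t/(2t+1)})$ for every $\eta>0$. If $p_0$ has no zeros, this also holds with $\eta=0$.*

The next theorem shows that the smoothness threshold is sharp. We do not treat the endpoint $t=1/2$.

**Theorem 2.** *Let $0<t<1/2$, and let $H(n)\asymp n^{1/(2t+1)}$ be nonrandom. There is a continuous density $p_0$ with $0.9\le p_0\le1.1$ and $\sqrt{p_0}\in W_2^t$ such that, along a subsequence,*

$$\sqrt n\,|(\hat{\mathbb P}_{H(n)}-\mathbb P)e_1|\to\infty\quad\text{in probability}.$$

### 3.2. Arbitrary Samples

Define

$$\Gamma(H,m)=\sup\{(\mathbb P_n-\hat{\mathbb P}_H)w:\ w\in\mathcal T_m,\ 0\le w\le1\}.$$

Replacing $w$ by $1-w$ shows that $\Gamma(H,m)$ is also the supremum of the absolute values.

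**Theorem 3.** *For arbitrary points $X_1,\dots,X_n\in\mathbb T$ and $1\le m\le H$,*

$$\Gamma(H,m)\le L_n(H+m)-L_n(H-m).\tag{4}$$

*Moreover, for $s>3/2$ and $K\ge1$,*

$$\frac1K\sum_{H=K+1}^{2K}\|\hat{\mathbb P}_H-\mathbb P_n\|_{\mathcal U_s}\le\frac{C_s}K.\tag{5}$$

Suppose that $K/\sqrt n\to\infty$ and that $H$ is drawn uniformly from $\{K+1,\dots,2K\}$, independently of the data. Then (5) gives the UCLT over $\mathcal U_s$, $s>3/2$, for *every* law $\mathbb P$. The growth condition is needed, since for $\mathbb P=\delta_0$ we have $\hat p_H=\Phi_H$ and $(\mathbb P-\hat{\mathbb P}_H)e_1=1/(H+1)$.

The proof of (4) uses only that the $\mathcal C_H$ are increasing convex cones with $\mathcal C_H\mathcal C_m\subseteq\mathcal C_{H+m}$, and that $w,1-w\in\mathcal C_m$. It therefore also applies to nonnegative polynomials, or sums of squares, on tori, spheres and cubes of any dimension.

## 4. Proofs

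The letter $C$ denotes constants that may change from line to line. Standard concentration inequalities are used as in [6].

### 4.1. Preliminary Results and Proof of Theorem 3

Write $\hat p=\hat p_H$, which is positive at the observations, and define $d\rho_0=d\mathbb P_n/\hat p$. Differentiating the likelihood along the segment from $\hat p$ to $g/\lambda g$ gives the gradient inequality familiar from mixture models (Lindsay [12]):

$$\rho_0g\le\lambda g\qquad(g\in\mathcal C_H).\tag{6}$$

Taking for $g$ a translate of $\Phi_H$ yields

$$\hat p_H(X_i)\ge(H+1)/n.\tag{7}$$

Put $\nu=\mathbb P_n-\hat{\mathbb P}_H$. As $\nu1=0$, we have $|\nu f|\le2\|f\|_\infty\Gamma(H,m)$ for $f\in\mathcal T_m$. Together with (2) and duality, this gives

$$|F\nu(k)|\le4\Gamma(H,m)\quad(|k|\le m),\qquad\|V_m*\nu\|_1\le C\,\Gamma(H,m).\tag{8}$$

*Proof of Theorem 3.* Let $w\in\mathcal T_m$ with $0\le w\le1$. Put $p_-=\hat p_{H-m}$ and $p_+=w\hat p+(1-w)p_-\in\mathcal C_{H+m}$. At the observations, concavity of the logarithm gives

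$$\log p_+-\log p_-\ge w\log(\hat p/p_-)\ge w(1-p_-/\hat p).\tag{9}$$

Therefore

$$\begin{aligned}L_n(H+m)-L_n(H-m)&\ge\mathbb P_n[w(1-p_-/\hat p)]-\lambda[w(\hat p-p_-)]\\&=\nu w+(\lambda-\rho_0)(wp_-).\end{aligned}$$

The last term is nonnegative by (6), because $wp_-\in\mathcal C_H$. This proves (4).

By (1), (8) and $|F\nu|\le2$,

$$\|\nu\|_{\mathcal U_s}\le C\sum_mm^{1/2-s}\Gamma(H,m)+CK^{1/2-s},$$

where $m$ runs over the powers of two in $[1,K/2]$. By (4) and monotonicity of $L_n$,

$$\sum_{H=K+1}^{2K}\Gamma(H,m)\le2m\,[L_n(3K)-L_n(\lceil K/2\rceil)].$$

It remains to bound the bracket by a constant. With $g(x)=K(1+K|x|)^{-2}$ we have $|V_{6K}|\le Cg\le C'\Phi_{\lceil K/2\rceil}*g$. Thus every $p\in\mathcal P_{3K}$ satisfies

$$p=V_{6K}*p\le C'\Phi_{\lceil K/2\rceil}*g*p.$$

The right side belongs to $\mathcal C_{\lceil K/2\rceil}$ and has integral at most $2C'$. So the bracket is at most $\log(2C')$, and (5) follows. □

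The next lemma says that the MLE cannot be much more concentrated than the data.

**Lemma 1.** *For every sample and $1\le m\le H$,*

$$M_m(\hat{\mathbb P}_H)\le C\log^2(2m)\,M_m(\mathbb P_n).$$

*Proof.* Write $\hat p=|q|^2$ with $q\in\mathcal E_H$. By (6), the Hermitian form $(\lambda-\rho_0)(g_1\bar g_2)$ on $\mathcal E_H$ is positive semidefinite. It vanishes at $(q,q)$, so $\lambda(q\bar g)=\rho_0(q\bar g)$ for all $g\in\mathcal E_H$.

Let $I$ be an arc of length $1/m$, and let $g$ be the orthogonal projection of $q1_I$ onto $\mathcal E_H$. Then

$$\hat{\mathbb P}_H(I)=\lambda(q\bar g)=\rho_0(q\bar g),\qquad\rho_0|g|^2\le\lambda|g|^2\le\hat{\mathbb P}_H(I).$$

Complete $I$ to a partition of $\mathbb T$ into $m$ equal arcs, and put $b=M_m(\mathbb P_n)/m$. By Cauchy–Schwarz, $I$ and its neighbours contribute at most $(3b\,\hat{\mathbb P}_H(I))^{1/2}$ to $\rho_0|qg|$.

Let $I'$ be an arc of the partition at distance $l/m$ from $I$, with $l\ge1$. The kernel of the projection is at most $1/(2|x-y|)$ in modulus, so $|g|\le(m\hat{\mathbb P}_H(I))^{1/2}/l$ on $I'$. Also $\rho_0(I')\le C/m$, by (6) applied to a translate of $\Phi_{m-1}$. Hence

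$$\int_{I'}|q|\,d\rho_0\le(\mathbb P_n(I')\rho_0(I'))^{1/2}\le C(b/m)^{1/2}.$$

Summing over $I'$ gives $\hat{\mathbb P}_H(I)\le C\log(2m)(b\,\hat{\mathbb P}_H(I))^{1/2}$. □

### 4.2. Likelihood Problems on Arcs

From now on $n$ is large. In this subsection we assume only that $1\le H\le n^6$ and $p_0\le C$.

We borrow a notation from random matrix theory. For nonrandom $b>0$, we write $U\prec b$ if

$$\Pr(U>n^\eta b)\le C_{\eta,\kappa}\,n^{-\kappa}\qquad\text{for all }\eta,\kappa>0.$$

The constants may depend on $t,D,c$ and on the bound for $p_0$, but not on degrees, arcs or other parameters. Such bounds hold simultaneously for polynomially many parameter values.

Let $N$ be an independent Poisson variable with mean $n$, and let $\mu=n^{-1}\sum_{i\le N}\delta_{X_i}$. Then $n\mu$ is a Poisson process with intensity $np_0$. Since $\Pr(N=n)\ge1/(3\sqrt n)$, every bound $U(\mu)\prec b$ implies $U(\mathbb P_n)\prec b$. If $b\ge1/n$ and $|U|\le n^C(1+\mu(\mathbb T))$, then $|U|\prec b$ also implies $\mathbb E|U|\prec b$.

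Put

$$\mathcal Q_K=\{p\in\mathcal T_K:n^{-2}\le p\le n^7\},\qquad\bar p_0=p_0+n^{-2},\qquad u_p=\log(p/\bar p_0).$$

Thus $|u_p|\le C\log n$ for $p\in\mathcal Q_K$. For a bounded function $f$ and an arc $A$, possibly $A=\mathbb T$, define

$$Z(f,p)=\mu(fu_p)-\lambda(f(p-\bar p_0)),\qquad Z_A(p)=Z(1_A,p),\qquad Z_A^K=\max_{p\in\mathcal Q_K}Z_A(p).$$

The variable $Z_A^K$ depends only on the observations in $A$. When $\mu$ is replaced by $\mathbb P_n$, we have $\hat p_H+n^{-2}\in\mathcal Q_H$ and

$$Z_{\mathbb T}(\hat p_H+n^{-2})\ge Z_{\mathbb T}^H-n^{-2}.\tag{10}$$

Let $\operatorname{kl}(a,b)=a\log(a/b)-a+b$. For $0\le a\le C$ and $b\ge n^{-2}$,

$$\begin{gathered}(\sqrt a-\sqrt b)^2\le\operatorname{kl}(a,b)\le C(\log n)(\sqrt a-\sqrt b)^2,\\ a\log^2(a/b)\le C(\log n)\operatorname{kl}(a,b).\end{gathered}\tag{11}$$

These follow by comparing $e^{-y}-1+y$ with $(1-e^{-y/2})^2$ and with $y^2$, for $y=\log(a/b)\le C\log n$. For any positive function $p$ we also have

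$$p_0u_p-(p-\bar p_0)=\operatorname{kl}(p_0,\bar p_0)-\operatorname{kl}(p_0,p),\qquad0\le\operatorname{kl}(p_0,\bar p_0)\le n^{-2}.\tag{12}$$

The following is a local form of the usual rate argument for sieves; cf. [5, 18].

**Lemma 2.** *Let $\lambda(A)\ge1/H$. Let $r\in\mathcal Q_{2H}$ and $f$ be nonrandom, with $|f|\le1_A$. Put*

$$\varepsilon_A^2=\lambda(A)\min(1,H/n)+\int_A(\sqrt r-\sqrt{p_0})^2+\frac1n.$$

*Then, with the supremum taken over all $p\in\mathcal Q_{2H}$ such that $Z_A(p)\ge Z_A(r)-1/n$,*

$$\sup_p\Big\{\int_A\operatorname{kl}(p_0,p)+\mathbb P(1_Au_p^2)+\mu(1_Au_p^2)+|Z(f,p)|\Big\}\prec\varepsilon_A^2.$$

*Proof.* Let $g$ range over the functions $1_Au_p$, $1_Au_p^2$ and $fu_p$, with $p\in\mathcal Q_{2H}$. We claim that

$$\sup_g\frac{|(\mu-\mathbb P)g|}{\varepsilon_A(\mathbb P|g|^2)^{1/2}+\varepsilon_A^2}\prec1.\tag{13}$$

If $H\ge n$, this follows from $|g|\le C(\log n)^21_A$ and $\mu(A)+\mathbb P(A)\prec\lambda(A)+1/n$.

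If $H<n$, cover $A$ by at most $2H\lambda(A)$ arcs of length $1/H$. Let $x_0$ be the midpoint of one of them. By Bernstein's inequality for derivatives, the $l$th Taylor coefficient of $y\mapsto p(x_0+y/(2H))$ is at most $n^7(2\pi)^l/l!$ in modulus. Keep $C\log n$ coefficients on each arc and round them to multiples of $n^{-5}$. This shows that $\mathcal Q_{2H}$ has an $n^{-4}$-net, for the supremum norm on $A$, of log-cardinality at most $CH\lambda(A)\log^2n$.

Passing to the net changes $g$ by at most $Cn^{-2}\log n$. Apply Bernstein's inequality for Poisson integrals,

$$\Pr\big(|(\mu-\mathbb P)g|>(2x\mathbb Pg^2/n)^{1/2}+x\|g\|_\infty/n\big)\le2e^{-x},$$

to real and imaginary parts, with $x$ a large multiple of $H\lambda(A)\log^2n$. A union bound gives (13).

Put $\Delta_p=\int_A\operatorname{kl}(p_0,p)$. By (11) and (12), both $\mathbb P(1_Au_p^2)$ and $\mathbb P|g|^2$ are at most $C(\log n)^3(\Delta_p+n^{-2})$. So, outside an event of probability $Cn^{-\kappa}$,

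$$|(\mu-\mathbb P)g|\le\Delta_p/2+n^\eta\varepsilon_A^2\qquad\text{for all }p\in\mathcal Q_{2H}.$$

Then (12) gives

$$Z_A(p)\le-\Delta_p/2+2n^\eta\varepsilon_A^2,\qquad Z_A(r)\ge-3\Delta_r/2-n^\eta\varepsilon_A^2.$$

Hence $\Delta_p\le3\Delta_r+8n^\eta\varepsilon_A^2$ for the $p$ under consideration, while $\Delta_r\le C\varepsilon_A^2\log n$ by (11). The other three terms are now bounded by the preceding inequalities and (12). □

### 4.3. The Dilation Argument

Assume Condition 1, and set

$$h_n=cn^{1/(2t+1)},\qquad\theta=\min(t,1),\qquad\gamma_0=\frac{\theta-1/2}{2t+1}.$$

The purpose of this subsection is to prove the following bound.

**Proposition 2.** *For $h_n\le H\le n^6$ and $1\le m\le\min(n,H/20)$,*

$$\Gamma(H,m)\prec m/n+n^{-1/2-\gamma_0}.$$

Put $\varepsilon^2=\min(1,H/n)$, so that $H^{-t}\le C\varepsilon$. The Fourier partial sum $\psi_1$ of $\psi$ of degree $\lfloor H/4\rfloor$ satisfies

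$$\|\psi-\psi_1\|_2\le CH^{-t},\qquad\|\psi_1'\|_2\le CH^{1-\theta},\qquad\|\psi_1\|_\infty\le C.\tag{14}$$

We use Lemma 2 with $r=|\psi_1|^2+n^{-2}\in\mathcal Q_{\lfloor H/2\rfloor}$. For this choice, $\varepsilon_{\mathbb T}\le C\varepsilon$.

Let $R=\lceil6\log n\rceil$, and let $\phi$ be the probability density on $\mathbb R$ proportional to

$$\Big(\frac{\sin(\pi x/R)}{\pi x/R}\Big)^{2R}.$$

Its Fourier transform is supported in $[-1,1]$, and $\int_{|x|>R}\phi\le CR\pi^{-2R}\le n^{-12}$. For a bounded interval $I\subset\mathbb R$, put

$$\phi_I(x)=\int_Im\,\phi(m(x-y))\,dy.$$

The Fourier transform of $\phi_I$ is supported in $[-m,m]$.

Assume for now that

$$20R\le m\le\min(n,H/20).\tag{15}$$

Let $J=\lfloor m/R\rfloor$, so that $1/J\ge R/m$. For $0\le j<J$ and $2\le a\le4$, define

$$A_j(a)=\{x\in\mathbb T:|x-j/J|\le a/J\}.$$

**Lemma 3.** *Under (15), there are nonrandom $a_j\in[2,4]$ such that, with $A_j=A_j(a_j)$, the nonnegative variables $Y_j=Z_{A_j}^{H+2m}-Z_{A_j}^{H-2m}$ satisfy*

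$$\sum_j\mathbb EY_j\prec m/n+n^{-1/2}H^{1/2-\theta}.$$

*Proof.* Put $\delta=5m/H\le1/4$ and $\beta=1-\delta$. Let $S_j$ be the contraction of $A_j(4)$ about its centre by the factor $\beta$. Define

$$\varepsilon_j=\varepsilon_{A_j(4)},\qquad\omega_j^2=\int_{A_j(4)}|\psi\circ S_j-\psi|^2,\qquad z_j^\pm(a)=\mathbb EZ_{A_j(a)}^{H\pm2m}.$$

By Lemma 2, $|z_j^\pm(a)|\prec\varepsilon_j^2$. In Steps 1 and 2 we prove that

$$z_j^+(\beta a)-z_j^-(a)\prec\delta\varepsilon_j^2+\omega_j\varepsilon_j+\omega_j^2+n^{-2}\qquad(2/\beta\le a\le4).\tag{16}$$

After a rotation, the arcs are intervals centred at $0$ and $S_jx=\beta x$. Write $A=A_j(\beta a)$ and $A'=A_j(a)$.

**Step 1: Dilating the polynomial.** Let $p$ be a measurable maximizer of $Z_A$ over $\mathcal Q_{H+2m}$, viewed as a periodic function on $\mathbb R$. Put $q(x)=p(\beta x)$, $W=\phi_{[-5/J,5/J]}$, and

$$p^*(x)=1+\sum_{l\in\mathbb Z}W(x+l)\,(q(x+l)-1).$$

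The Fourier transform of the integrable function $W(q-1)$ vanishes at frequencies of modulus greater than

$$\beta(H+2m)+m\le H-2m.$$

Hence $p^*\in\mathcal T_{H-2m}$. Since $\sum_lW(x+l)\le1$, each value of $p^*$ is a convex combination of $1$ and values of $p$. Therefore $p^*\in\mathcal Q_{H-2m}$. On $A'$ we have $W\ge1-n^{-12}$, so

$$|p^*-q|\le n^{-5},\qquad|\log(p^*/q)|\le n^{-3}\qquad\text{on }A'.$$

**Step 2: Dilating the sample.** In this step, integrals with no domain indicated are over $A'$. Put

$$f(x)=p_0(\beta x),\qquad\bar f=f+n^{-2},\qquad G(x)=u_p(\beta x)=\log(q/\bar f)(x).$$

Let $\mu'$ be the image of $\mu|_A$ under $x\mapsto x/\beta$. Then $n\mu'$ is a Poisson process on $A'$ with intensity $n\beta f$, and

$$Z_A(p)=\mu'G-\beta\int(q-\bar f).$$

Keep each point of this process independently with probability $\alpha=\min(1,p_0/(\beta f))$, where $\alpha=1$ if $f=0$. Then add an independent Poisson process with intensity $n(p_0-\alpha\beta f)$. The result $n\tilde\mu$ has the law of $n\mu|_{A'}$.

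Use $p^*$ as a competitor in the likelihood problem for $\tilde\mu$. Write $\log(q/\bar p_0)=G+\log(\bar f/\bar p_0)$, and apply (12) to the nonrandom second term. This gives

$$z_j^-(a)\ge\mathbb E\Big[\tilde\mu G-\int(q-\bar f)\Big]-\int\operatorname{kl}(p_0,\bar f)-2n^{-3}.\tag{17}$$

By (11), $\int\operatorname{kl}(p_0,\bar f)\le C(\omega_j^2+n^{-2})\log n$. The conditional expectation of the bracket given $\mu$ is

$$\mu'(\alpha G)+\int(p_0-\alpha\beta f)G-\int(q-\bar f)=Z_A(p)-\mathrm I+\mathrm{II}+\mathrm{III},$$

where

$$\mathrm I=\mu'((1-\alpha)G),\qquad\mathrm{II}=\delta\int(fG-q+\bar f),\qquad\mathrm{III}=\int(p_0-\alpha\beta f-\delta f)G.$$

*Bound for I.* We have

$$\mathbb E\,\mu'\big((1-\alpha)^2\big)=\int_{A'\cap\{f>0\}}\frac{(\beta f-p_0)_+^2}{\beta f}\le4\int(\sqrt{\beta f}-\sqrt{p_0})_+^2\le4\omega_j^2.$$

Since $\mu'(G^2)=\mu(1_Au_p^2)$, Cauchy–Schwarz and Lemma 2 give $\mathbb E|\mathrm I|\prec\omega_j\varepsilon_j$.

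*Bound for II.* By (12) and a change of variables, $\mathrm{II}\ge-(\delta/\beta)\int_A\operatorname{kl}(p_0,p)$. So $-\mathbb E\,\mathrm{II}\prec\delta\varepsilon_j^2$.

*Bound for III.* We have $|p_0-\alpha\beta f-\delta f|\le|p_0-f|$. Indeed, there is equality if $p_0\ge\beta f$, and otherwise the left side is $\delta f\le f-p_0$. Moreover,

$$|p_0-f|\le2\sqrt f\,|\sqrt{p_0}-\sqrt f|+(\sqrt{p_0}-\sqrt f)^2.$$

Consequently

$$|\mathrm{III}|\le2\omega_j\big(\mathbb P(1_Au_p^2)/\beta\big)^{1/2}+C\omega_j^2\log n,$$

and $\mathbb E|\mathrm{III}|\prec\omega_j\varepsilon_j+\omega_j^2$. (If $\omega_j=0$, then I and III vanish almost surely.) As $\mathbb EZ_A(p)=z_j^+(\beta a)$, inserting these bounds in (17) proves (16).

**Step 3: Choosing the arc.** Let $a^{(i)}=2\beta^{-i}$, and let $l$ be the largest index with $a^{(l)}\le4$. Then $l\ge1/(4\delta)$, and

$$\sum_{i=0}^{l-1}\big[z_j^+(a^{(i)})-z_j^-(a^{(i)})\big]=\sum_{i=0}^{l-1}\big[z_j^+(a^{(i)})-z_j^-(a^{(i+1)})\big]+z_j^-(a^{(l)})-z_j^-(2).$$

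Let $a_j$ be the $a^{(i)}$ that gives the smallest summand on the left. By (16) and $|z_j^-|\prec\varepsilon_j^2$,

$$\mathbb EY_j\prec\delta\varepsilon_j^2+\omega_j\varepsilon_j+\omega_j^2+n^{-2}.$$

**Step 4: Summing over the arcs.** Each point lies in at most nine of the arcs $A_j(4)$, and $J\le\min(n,H)$. Hence $\sum_j\varepsilon_j^2\le C\varepsilon^2$.

On $A_j(4)$ we have $|S_jx-x|\le4\delta/J\le40R/H$. Therefore

$$|\psi_1(S_jx)-\psi_1(x)|\le\int_{|y|\le40R/H}|\psi_1'(x+y)|\,dy.$$

By (14), the right side has $L^2(\mathbb T)$-norm at most $CRH^{-\theta}$. A change of variables shows that $\psi-\psi_1$ contributes at most $CH^{-2t}$ to $\sum_j\omega_j^2$. Thus $\sum_j\omega_j^2\le CR^2H^{-2\theta}$, and

$$\sum_j\mathbb EY_j\prec\delta\varepsilon^2+H^{-\theta}\varepsilon+H^{-2\theta}+1/n.$$

If $H^{-\theta}\le\varepsilon$, the third term is bounded by the second. Otherwise we use instead $\sum_j\mathbb EY_j\prec\varepsilon^2\le H^{-\theta}\varepsilon$. The lemma follows from $\varepsilon^2\le H/n$. □

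*Proof of Proposition 2.* Assume first that (15) holds.

**Step 1: A local form of (4).** We show that, when the $Y_j$ are computed with $\mathbb P_n$ in place of $\mu$,

$$\Gamma(H,m)\le\sum_jY_j+2/n.\tag{18}$$

Let $I_j=[(j-\frac12)/J,(j+\frac12)/J]$ and $\varphi_j(x)=\sum_{l\in\mathbb Z}\phi_{I_j}(x+l)$. Then $\varphi_j\in\mathcal C_m$, $\sum_j\varphi_j=1$, and $\varphi_j\le n^{-12}$ outside $A_j$.

Given $w\in\mathcal T_m$ with $0\le w\le1$, put $w_j=w\varphi_j\in\mathcal C_{2m}$. Let $p_-$ maximize $Z_{A_j}$ over $\mathcal Q_{H-2m}$. The function $w_j(\hat p+n^{-2})+(1-w_j)p_-$ belongs to $\mathcal Q_{H+2m}$. As in (9),

$$\begin{aligned}Y_j&\ge\mathbb P_n[1_{A_j}w_j(1-p_-/\hat p)]-\int_{A_j}w_j(\hat p+n^{-2}-p_-)\\&\ge\nu w_j+(\lambda-\rho_0)(w_jp_-)-n^{-12}-n^{-2}-n^{-5}.\end{aligned}$$

Since $w_jp_-\in\mathcal C_H$, (6) gives $Y_j\ge\nu w_j-2n^{-2}$. Summing over $j$ proves (18).

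**Step 2: Concentration.** We return to the Poisson model. The number $N_j$ of points in $A_j$ is Poisson with mean at most $Cn/J$, and $n/J\ge1$. So $N_j\prec n/J$ and $|N_j-\mathbb EN_j|\prec(n/J)^{1/2}$.

Adding, removing or moving one point changes $Y_j$ by at most $Cn^{-1}\log n$. In particular, $\mathbb E(Y_j\mid N_j)$ is a Lipschitz function of $N_j$ with this constant. Applying the bounded differences inequality conditionally on $N_j$, we obtain

$$|Y_j-\mathbb EY_j|\prec(nJ)^{-1/2}.$$

Fix $\eta>0$. Put $y=n^\eta(nJ)^{-1/2}$ and $Y_j'=\min\{(Y_j-\mathbb EY_j)_+,y\}$. Outside an event of probability $Cn^{-\kappa}$, we have $Y_j\le\mathbb EY_j+Y_j'$ for all $j$. Also $\mathbb EY_j'\le\mathbb EY_j$, because $Y_j\ge0$.

Each $A_j$ meets at most 16 of the others. The indices therefore split into 17 classes, within each of which the arcs are disjoint and the $Y_j'$ are independent. For sums over one class, the inequality $e^x\le1+2x$ on $[0,1]$ gives

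$$\mathbb E\exp\Big(\sum Y_j'/y\Big)\le\exp\Big(2\sum\mathbb EY_j/y\Big).$$

Hence $\sum Y_j'\le2\sum\mathbb EY_j+n^\eta y$, except with probability $\exp(-n^\eta)$. Since $\eta$ is arbitrary, Lemma 3 yields

$$\sum_jY_j\prec m/n+n^{-1/2}(H^{1/2-\theta}+m^{-1/2}).$$

This bound transfers to $\mathbb P_n$. With (18), it proves the proposition for $m\ge m_1=\lfloor h_n/20\rfloor$. For smaller $m$, use $\Gamma(H,m)\le\Gamma(H,m_1)$ and $m_1/n\le Cn^{-1/2-\gamma_0}$. □

### 4.4. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* **Step 1: Very large degrees.** Except with probability $Cn^{-2}$, the observations are at mutual distances at least $n^{-4}$. The Gram matrix of the vectors $(e_k(X_i))_{0\le k\le K}$ then has diagonal entries $K+1$ and other entries of modulus at most $n^4$. Its norm is at most $K+1+n^5$, so $\sum_ip(X_i)\le K+1+n^5$ for $p\in\mathcal P_K$. Jensen's inequality and (7) give

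$$\log\frac{K+1}n\le L_n(K)\le\log\frac{K+1+n^5}n\qquad\text{for all }K.$$

By (4), $\Gamma(H,m)\le2/n$ for all $H>n^6$ and $m\le n$.

**Step 2: A good event.** Fix $\eta>0$. With probability at least $1-Cn^{-2}$, the following hold for all $H\ge h_n$ and all maximizers:

- (a) $\Gamma(H,m)\le n^\eta(m/n+n^{-1/2-\gamma_0})$ for $1\le m\le H/20$;
- (b) $\int(\sqrt{\hat p_H}-\sqrt{p_0})^2\le n^\eta\min(1,H/n)$;
- (c) $M_m(\mathbb P_n)\le n^\eta(1+m/n)$ for all $m\ge1$;
- (d) $|F(\mathbb P_n-\mathbb P)(k)|^2\le n^{\eta-1}\log(2|k|)$ for all $k\ne0$.

Indeed, (a) follows from Proposition 2 and Step 1 if $m\le n$, and from $\Gamma\le1$ otherwise. Statement (b) follows from (10), (11) and Lemma 2 if $H\le n$, and is trivial otherwise. Statement (c) is a binomial tail bound for $m\le n$, and $M_m(\mathbb P_n)\le(m/n)M_n(\mathbb P_n)$ for $m>n$. Finally, (d) follows from Hoeffding's inequality and a union bound.

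**Step 3: Summing over frequencies.** Work on this event. Fix $H\ge h_n$, and put $\Sigma(m)=\sum_{|k|\le m/2}|F\nu(k)|^2$. By (8) and (a),

$$\Sigma(m)\le Cn^{2\eta-2\gamma_0}\,m/n\qquad(m\le h_n/20).\tag{19}$$

We claim that

$$\Sigma(m)\le Cn^{2\eta}(m/n)\log^2(2m)\qquad\text{for all }m\ge1.\tag{20}$$

For $m\le\min(\sqrt n,H/20)$, this again follows from (8) and (a). For $\sqrt n<m\le H/20$, we use (2), (8), Lemma 1, (a) and (c):

$$\Sigma(m)\le\|V_m*\nu\|_1\|V_m*\nu\|_\infty\le Cn^{2\eta}\min(1,m/n)(1+m/n)\log^2(2m).$$

This gives (20) in that range.

It remains to treat $m>H/20$. Since $\hat p_H=V_{2H}*\hat p_H$, (2), Lemma 1 and (c) give $\|\hat p_H\|_\infty\le Cn^\eta(1+H/n)\log^2(2H)$. With (b) we obtain

$$\|\hat p_H-p_0\|_2^2\le2\|\hat p_H+p_0\|_\infty\int(\sqrt{\hat p_H}-\sqrt{p_0})^2\le Cn^{2\eta}(H/n)\log^2(2H).\tag{21}$$

Writing $\nu=(\mathbb P_n-\mathbb P)+(\mathbb P-\hat{\mathbb P}_H)$ and using (d) and (21) completes the proof of (20).

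Now (1), (19) and (20) imply

$$n\|\nu\|_{\mathcal U_s}^2\le Cn\sum_{m=2,4,8,\dots}m^{-2s}\Sigma(m)\le Cn^{2\eta}\big(n^{-2\gamma_0}+h_n^{1-2s}\log^2n\big).$$

The right side does not depend on $H$. If $\eta$ is small enough, it is at most $n^{-2\gamma}$ for large $n$. Enlarging the constant in (3) covers the remaining $n$. □

*Proof of Proposition 1.* The first claim follows from (21).

Suppose that $p_0$ has no zeros, and let $r$ now be its Fourier partial sum of degree $H$. Then $r\to p_0$ uniformly, $r\in\mathcal P_H$ eventually, and $\|r-p_0\|_2\le CH^{-t}$. Put $v=\hat p_H-r$. By (21) and $t>1/2$,

$$\|v\|_\infty\le(2H+1)^{1/2}\|v\|_2=o_{\mathbb P}(1).$$

We have $\mathbb P_n\log(1+v/r)\ge0$, and $\log(1+y)\le y-y^2/4$ for $|y|<1$. So $\mathbb P_n(v^2/r^2)\le4\mathbb P_n(v/r)$ with probability tending to one.

For $i=1,2$ we have $\mathbb E\sum_{|k|\le2H}|(\mathbb P_n-\mathbb P)(e_k/r^i)|^2\le CH/n$. Expanding $v^i$ in its Fourier series gives

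$$|(\mathbb P_n-\mathbb P)(v^i/r^i)|=O_{\mathbb P}(\sqrt{H/n})\,\|v\|_2.$$

Since $\lambda v=0$, also $|\mathbb P(v/r)|\le CH^{-t}\|v\|_2$. Therefore

$$\|v\|_2^2\le C\,\mathbb P(v^2/r^2)=O_{\mathbb P}(\sqrt{H/n}+H^{-t})\,\|v\|_2,$$

which proves the second claim. □

### 4.5. Proof of Theorem 2

The idea is that the MLE turns small components of $p_0$ at frequencies $H$ and $H+1$ into an error at frequency one.

**Step 1: The density.** As $0<t<1/2$, we can choose $t'$ with $t<t'<\min(2t,(2t+1)/4)$. For a subsequence $n_k$, put $H_k=H(n_k)$, $a_k=H_k^{-t'}$, and

$$p_0=1+2\sum_ka_k\operatorname{Re}(e_{H_k}+e_{H_k+1}).$$

Let $n_k$ grow so fast that

$$H_{k+1}>H_k+1,\qquad4\sum_ka_k\le0.1,\qquad\sum_{l>k}a_l=o(a_k),\qquad\sum_kH_k^{2t}a_k^2<\infty.$$

Then $0.9\le p_0\le1.1$ and $p_0\in W_2^t$. Since Lipschitz maps act on $W_2^t$ for $t<1$, also $\sqrt{p_0}\in W_2^t$.

Write $n,H,a$ for $n_k,H_k,a_k$. Let $b\in\mathcal P_{H-1}$ be the partial sum of the series over indices $l<k$, including the constant term. By the Fejér–Riesz theorem, $b=|g|^2$, where $g\in\mathcal E_{H-1}$ is a polynomial in $e_1$ with positive constant term and no zeros in the closed unit disc. Write $1/g=\sum_{l\ge0}c_le_l$. Then

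$$c_0^2=\exp(-\lambda\log b)\ge1,\qquad\sum_l|c_l|^2=\lambda(1/b)\le10/9.$$

Thus $1\le c_0\le\sqrt{10/9}$ and $|c_1|\le1/3$.

**Step 2: An exact identity.** By (6), $\lambda-\rho_0$ is a positive functional on $\mathcal T_H$. By the Hahn–Banach and Riesz theorems, it is represented there by a positive measure $\sigma$, and $\sigma\hat p=0$. Put $\xi=\rho_0+\sigma-\lambda$ and $\Delta=\hat p-b$. Then $\xi$ annihilates $\mathcal T_H$, and

$$\mathbb P_n-\hat{\mathbb P}_H=\hat p\,\xi,\qquad\mathbb P_n-b\lambda=\Delta\lambda+b\xi+\Delta\xi,\tag{22}$$

where a function in front of a measure denotes multiplication.

**Step 3: The quadratic term.** We show that $\int f\Delta\,d\xi=o_{\mathbb P}(a)$ for nonrandom $f=f_n$ with $|f|\le2$.

At the observations, put $v=\log(\hat p/b)$. Apply Lemma 2 with $A=\mathbb T$ and $r=b$, for which $\varepsilon_{\mathbb T}^2\le CH^{-2t}$. By (10), it applies both to $p=\hat p+n^{-2}$ and to $p=b$. Using (7), we get

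$$|\mathbb P_n(fv)-\lambda(f\Delta)|\le|Z(f,\hat p+n^{-2})|+|Z(f,b)|+C/n\prec H^{-2t}.$$

In particular $\mathbb P_nv\prec H^{-2t}$. Next,

$$\int f\Delta\,d(\rho_0+\sigma)=\mathbb P_n[f(1-e^{-v})]-\sigma(fb).$$

This differs from $\mathbb P_n(fv)$ by at most

$$2\big[\mathbb P_n(v-1+e^{-v})+\sigma b\big]=2\,\mathbb P_nv,$$

because $(\rho_0+\sigma)b=1$. Hence $|\int f\Delta\,d\xi|\prec H^{-2t}$, which suffices since $t'<2t$.

**Step 4: The first Fourier coefficient.** Integrate $e_H/g$ and $e_{H+1}/g$ against the second identity in (22). Since $n^{-1/2}=o(a^2)$, the left sides are $a(c_0+c_1)+o_{\mathbb P}(a)$ and $ac_0+o_{\mathbb P}(a)$. On the right sides use $b/g=\bar g$, the degrees of $\Delta$ and $g$, and Step 3. This gives

$$c_0F\hat p(-H)=a(c_0+c_1)+o_{\mathbb P}(a),\qquad c_0^{-1}\,\xi e_{H+1}=ac_0+o_{\mathbb P}(a).$$

The only frequency of $e_1\hat p$ that $\xi$ can fail to annihilate is $H+1$. The first identity in (22) therefore yields

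$$|(\mathbb P_n-\hat{\mathbb P}_H)e_1|=|F\hat p(H)|\,|\xi e_{H+1}|\ge\big(\tfrac23-o_{\mathbb P}(1)\big)a^2.$$

As $\sqrt n\,a^2\to\infty$ and $\sqrt n\,(\mathbb P_n-\mathbb P)e_1=O_{\mathbb P}(1)$, the theorem follows. □
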